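# The lowest reachable level for the halfspace depth-based CCTE: estimation beyond the convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that a vector $X$ of risk factors has depth at most $\alpha$. Armaut, Diel and Laloë asked how small $\alpha$ can be for this quantity to be estimable from $n$ observations. We study the halfspace depth in dimension $d\ge2$, assuming that $X$ has a density and that $\mathbb E[Y^2\mid X]$ is bounded. Although the empirical depth cannot separate levels below $1/n$, such levels can be reached without any extreme value model. Consider the laws whose depth distribution is regular at level $\alpha$ and which have $N$ distinct extreme directions, in a sense that we define. For $N\le\alpha^{-\beta}$ with $\beta<1$, uniformly consistent estimation is possible if and only if $n\alpha\log(eN)\to\infty$. For all densities within a constant factor of an unknown log-concave density, one estimator is consistent as soon as $n\alpha\log(F(\alpha)/\alpha)\to\infty$, where $F$ is the distribution function of the depth. This always includes levels $o(1/n)$. When the log-concave density is known, the exact condition is $n\alpha(F(\alpha)/\alpha)^\delta\to\infty$ for every $\delta>0$.

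## 1. Introduction

The conditional tail expectation of a real loss is its mean beyond a high quantile. When the loss $Y$ is driven by several risk factors $X\in\mathbb R^d$, one must first decide which values of $X$ are extreme. A depth function $D$ does so without favouring a direction. This led Armaut, Diel and Laloë [1] to the risk measure
$$\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid D(X)\le\alpha].$$
In [2], the starting point of the present paper, they let $\alpha\to0$ and ask for the lowest level at which it can be estimated. They give sufficient conditions for the consistency of a plug-in estimator. For the halfspace depth these conditions are checked in dimension one, and they require at least $n\alpha^2\to\infty$. They single out the law of $D(X)$ as the obstacle in higher dimension.

For the halfspace depth, the natural guess is that the lowest level is $1/n$. The empirical depth is a multiple of $1/n$ and vanishes outside the convex hull of the data, so the plug-in estimator takes the same value for all $\alpha<1/n$. Einmahl, Li and Liu [8] and He and Einmahl [12] go beyond the convex hull by assuming multivariate regular variation, which determines the far tail from the intermediate one. See [19] for the tail behavior of the empirical depth.

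We show that the answer depends on a second quantity: the number $N$ of essentially disjoint halfspaces of mass $\alpha$ over which the risk region is spread. Throughout, $X$ has a density and $\mathbb E[Y^2\mid X]\le1$. Our results are the following.

- Under a scale-free regularity condition on the law of $D(X)$, an explicit estimator has error at most a negative power of $n\alpha\log(eN)$ (Theorem 3.2). For $d\ge2$ and $N\le\alpha^{-\beta}$ with $\beta<1$, no estimator is uniformly consistent on this class unless $n\alpha\log(eN)\to\infty$ (Theorem 3.3).
- The assumptions hold, with $N\to\infty$, for every density within a constant factor of a log-concave density in dimension $d\ge2$ (Proposition 3.4). The density need not be continuous. One reaches $\alpha\gg1/(n\log\log n)$ near Gaussian laws and $\alpha\gg1/(n\log n)$ on ellipsoids (Corollary 3.5).
- If this log-concave density is known, the threshold is again determined exactly (Theorem 3.7). In particular, observing many points in the risk region is not enough.

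The main step concerns the probability that a given point has at most $k$ observations in some halfspace containing it. As a function of the Poisson sample size, this probability is analytic. We bound its growth in the right half-plane uniformly over all densities (Lemma 5.1). The mean behavior of the plug-in method on a sample larger than the available one can then be recovered from subsamples.

Logarithmic gains by extrapolation are known for discrete distributions, from the unseen species problem [10, 15, 21, 24], where complex analysis is also used [18]. Our lower bounds use the moment matching method of that literature, in the form given by Wu and Yang [24]. For the depth there are no species to count, and the relevant halfspaces overlap and depend on the unknown law. We replace species by the bases of optimization with few violated constraints [7, 14]. For $k=0$, related representations appear in [11, 23], and the tail bound in Lemma 5.1(b) follows the arguments of [6, 11]. The interpolation formula of Lemma 5.3 is classical [16]. Our definition of $N$ is related to the visibility function of Vu [22].

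Section 2 fixes notation and Section 3 states the results. Section 4 lists what remains open. The proofs are in Section 5, and Appendix A contains the geometry of log-concave laws.

## 2. Notations

The law $P$ of $X$ always has a Lebesgue density, and $\mathbb E[Y^2\mid X]\le1$. Halfspaces are closed unless stated otherwise. We write
$$D(x)=\inf\{P(H):H\ni x\text{ a halfspace}\},\qquad \mathcal L(t)=\{D\le t\},\qquad F(t)=P(\mathcal L(t)),$$
and $\theta_\alpha=\mathrm{CCTE}_{D,\alpha}(Y,X)\in[-1,1]$ for $0<\alpha\le1/2$. The infimum is attained by a *minimal halfspace*, whose boundary contains $x$. Every halfspace of mass $t$ lies in $\mathcal L(t)$, so $F(t)\ge t$ for $t\le1$.

As in [2], we observe two independent i.i.d. samples, $(\tilde X_i)_{i\le n}$ and $(Y_i,X_i)_{i\le n}$. For a class $\mathcal P$ of laws of $(Y,X)$, the minimax risk is
$$\mathcal R_n(\alpha,\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_\alpha|,$$
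where randomized estimators are allowed. The lower bounds hold even if the costs of all $2n$ points are observed.

The symbol $|\cdot|$ denotes modulus, Euclidean norm, cardinality or volume. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

## 3. Consistency of depth-based CCTE below the level $1/n$

### 3.1. General setting

For $t>0$, define the overlap of two points, with $\sup\emptyset=0$, by
$$o_t(x,x')=\sup\{P(H\cap H'):\ H\ni x,\ H'\ni x',\ P(H)\le t,\ P(H')\le t\},$$
where $H$ and $H'$ are halfspaces. The *number of extreme directions* at level $t$ is
$$N_P(t)=\frac{tF(t)^2}{\Omega(t)},\qquad \Omega(t)=\iint o_t\,dP\,dP .$$
Thus $1/N_P(t)$ is the mean of $o_t/t$ for two independent points of the risk region $\mathcal L(t)$.

**Assumption (H).** Let $A\ge2$, $N\ge1$ and $0<\alpha\le1/2$.

(i) $|F(t)-F(\alpha)|\le A\,F(\alpha)\,|t-\alpha|/\alpha$ for $\alpha/2\le t\le2\alpha$, and $F(t)\le A(t/\alpha)^AF(\alpha)$ for $t\ge\alpha$.

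(ii) $N_P(t)\ge N(\alpha/t)^A$ for $t\ge\alpha$.

We denote by $\mathcal P_A(\alpha,N)$ the class of laws of $(Y,X)$ satisfying (H). Part (i) is a scale-free substitute for the differentiability of $F$ assumed in [2]. It allows $F'(0)=\infty$.

**Remark 3.1.** Always $N_P(t)\ge1$, so (ii) is void when $N=1$. Also
$$N_P(t)\le F(t)/t\qquad(0<t<1).\tag{3.1}$$
Indeed, choose measurably for each $x\in\mathcal L(t)$ a halfspace $H_x\ni x$ of mass $t$. The function $y\mapsto P\{x\in\mathcal L(t):y\in H_x\}$ vanishes outside $\mathcal L(t)$ and has integral $tF(t)$. The integral of its square is at most $\Omega(t)$, so the Cauchy–Schwarz inequality gives $\Omega(t)\ge t^2F(t)$. In particular $N\le2$ when $d=1$: the gain described below is a multivariate phenomenon.

We now define the estimator. For an integer $k\ge0$ and a finite set $\xi\subset\mathbb R^d$, let
$$\varphi_k(x,\xi)=\mathbf 1\{\text{some halfspace containing }x\text{ contains at most }k\text{ points of }\xi\}.$$
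Let $\Pi$ be a standard Poisson process on $[0,\infty)$, independent of the data. Put
$$\xi_\lambda=\{\tilde X_i:i\le\Pi(\lambda)\wedge n\},\qquad S_\lambda(Y)=\frac1n\sum_{i=1}^nY_i\,\varphi_k(X_i,\xi_\lambda),$$
and define $S_\lambda(1)$ by replacing each $Y_i$ by $1$. The ratio $S_\lambda(Y)/S_\lambda(1)$ is the plug-in estimator of [2], computed from a subsample, at a level close to $k/\lambda$. Our estimator is
$$\hat\theta=\frac{\sum_{j=1}^Kc_jS_{\lambda_j}(Y)}{\sum_{j=1}^Kc_jS_{\lambda_j}(1)},\tag{3.2}$$
projected on $[-1,1]$, and set to $0$ if the denominator vanishes. Write
$$\nu=\frac n4\wedge\frac1\alpha,\qquad m=\frac k\alpha .$$
The number $m$ is the sample size that the plug-in method would need.

If $n\alpha\ge\log(eN)$, take $k=\lfloor n\alpha/2\rfloor$, $K=1$, $\lambda_1=m$ and $c_1=1$. Otherwise, with a small constant $c_0=c_0(d,A)$, take
$$K=\Big\lfloor\frac{\log N}{16}\Big\rfloor,\qquad k=\big\lfloor c_0(K\nu\alpha)^{1/(d+2)}\big\rfloor,\qquad \lambda_j=\nu\Big(1+\frac jK\Big),\qquad c_j=a_j\Big(\frac{\lambda_j}m\Big)^p,\tag{3.3}$$
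where $p=\lceil e(d+1)(k+1)^{d+1}+2A\rceil$, $\zeta_j=1-\lambda_j/m$ and
$$a_j=(1-\zeta_j^2)\prod_{i\ne j}\frac{\zeta_i(1-\zeta_i\zeta_j)}{\zeta_i-\zeta_j}.\tag{3.4}$$
If these rules give $k<8$, set $\hat\theta=0$.

**Theorem 3.2.** *There is a constant $C=C(d,A)$ such that, for all $n$ and every law in $\mathcal P_A(\alpha,N)$,*
$$\mathbb E|\hat\theta-\theta_\alpha|\le C\big(n\alpha\log(eN)\big)^{-1/(6d+12)}.$$

The factor $\log(eN)$ cannot be improved.

**Theorem 3.3.** *Let $d\ge2$, $A\ge2$ and $0<\beta<1$. Let $\alpha_n\to0$ and $1\le N_n\le\alpha_n^{-\beta}$. Then*
$$\mathcal R_n\big(\alpha_n,\mathcal P_A(\alpha_n,N_n)\big)\to0\quad\Longleftrightarrow\quad n\alpha_n\log(eN_n)\to\infty .$$

Some upper bound on $N_n$ is needed, since the class is empty for $N>1/\alpha$ by (3.1).

### 3.2. Log-concave laws and their perturbations

Let $g$ be a log-concave probability density and $\Gamma\ge1$. Denote by $\mathcal Q(g,\Gamma)$ the class of laws of $(Y,X)$ for which the density $f$ of $X$ satisfies $g/\Gamma\le f\le\Gamma g$. Let $\mathcal Q(\Gamma)$ be the union of these classes over all $g$. We write $P_g,D_g,F_g$ for the objects associated with $g$.

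**Proposition 3.4.** *Let $d\ge2$. There are $A\ge2$ and $c_*\in(0,1]$, depending only on $d$ and $\Gamma$, such that every law in $\mathcal Q(\Gamma)$ satisfies (H) at every level $\alpha\le1/2$, with*
$$N=1\vee c_*\big(F(\alpha)/\alpha\big)^{c_*}.$$
*Moreover, $F(\alpha)/\alpha\ge c_*\log\log(1/\alpha)$.*

In convex geometry, $\mathcal L(t)$ is called the wet part [4]. Its doubling property for log-concave laws was asked for in [3] and is the subject of Giannopoulos and Pafis [9]; see [17] for cap coverings and bounds on its size. We claim no novelty for doubling or for the last assertion, and prove them in order to be self-contained. The additional facts needed here are the Lipschitz bound for irregular densities and the lower bound on $N_P$.

**Corollary 3.5.** *Let $d\ge2$. There is an estimator $\hat\theta$, depending only on $n,\alpha,d,\Gamma$ and the data, with the following property. For every sequence of laws in $\mathcal Q(\Gamma)$, with depth distribution functions $F_n$, and all levels $\alpha_n\to0$ such that*
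$$n\alpha_n\log\big(F_n(\alpha_n)/\alpha_n\big)\to\infty,$$
*one has $\mathbb E|\hat\theta-\theta_{\alpha_n}|\to0$. In particular, it is uniformly consistent on $\mathcal Q(\Gamma)$ whenever $\alpha_n\to0$ and $n\alpha_n\log\log\log n\to\infty$.*

**Example 3.6.** On $\mathcal Q(g,\Gamma)$ one has $D\asymp D_g$, hence $F\asymp F_g$ by doubling.

- If $g$ is Gaussian, then $F(\alpha)/\alpha\asymp(\log(1/\alpha))^{(d-1)/2}$. The estimator is consistent for $\alpha\gg1/(n\log\log n)$.
- If $g$ is uniform on a polytope, then $F(\alpha)/\alpha\asymp(\log(1/\alpha))^{d-1}$ by [4], with the same conclusion.
- If $g$ is uniform on an ellipsoid, then $F(\alpha)\asymp\alpha^{2/(d+1)}$. The estimator is consistent for $\alpha\gg1/(n\log n)$.

### 3.3. A known reference density

Theorem 3.3 is a worst-case statement, and its least favourable laws are far from log-concave. The next result gives the exact threshold around each log-concave law.

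**Theorem 3.7.** *Let $d\ge2$ and $\Gamma>1$, and fix a log-concave density $g$. For $\alpha_n\to0$,*
$$\mathcal R_n\big(\alpha_n,\mathcal Q(g,\Gamma)\big)\to0\quad\Longleftrightarrow\quad n\alpha_n\big(F_g(\alpha_n)/\alpha_n\big)^\delta\to\infty\ \text{ for every }\delta>0 .$$

The reachable levels are thus exactly $\alpha\ge n^{-1}(\log n)^{-o(1)}$ for a Gaussian $g$, and $\alpha\ge n^{-1-o(1)}$ on an ellipsoid. In the latter case, the risk region still contains observations down to the much lower level $n^{-(d+1)/2}$.

## 4. Conclusion

On the classes of Theorem 3.3, the lowest reachable level for the halfspace depth-based CCTE is $1/(n\log(eN))$. Three questions remain open here. First, the exponent in Theorem 3.2 is not claimed to be optimal; only the threshold is. Second, when the log-concave reference is unknown, a gap remains between the sufficient condition of Corollary 3.5 and the necessary condition of Theorem 3.7. Third, the constants in (3.3) were chosen for the proofs, and we have not studied their practical calibration.

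## 5. Proofs

### 5.1. Proof of Theorem 3.2

Constants depend on $d$ and $A$. Put $Q=n\alpha\log(eN)$. We may assume that $Q$ is large. By (3.1), $Q\le n\alpha\log(e/\alpha)\le n$.

Extend the first sample to an infinite one and remove "$\wedge\,n$" from the definition of $\xi_\lambda$. Since all $\lambda_j\le n/2$, this changes $\hat\theta$ with probability at most $e^{-n/6}$, which is negligible. Now $\xi_\lambda$ is a Poisson process of intensity $\lambda P$. Put
$$r(x)=\mathbb E[Y\mid X=x],\qquad \Phi_x(\lambda)=\mathbb E\varphi_k(x,\xi_\lambda),\qquad \Phi(\lambda)=\mathbb ES_\lambda(Y)=\int r(x)\Phi_x(\lambda)\,dP(x).$$
The functions $\Phi_x$ and $\Phi$ are entire, being of the form $e^{-\lambda}\sum_l\gamma_l\lambda^l/l!$ with $|\gamma_l|\le1$. We also put $T=1/(\nu\alpha)\ge1$.

Let $\hat U$ and $\hat V$ be the numerator and denominator in (3.2). Distinguishing whether or not $|\hat V-F(\alpha)|\le F(\alpha)/2$ gives
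$$|\hat\theta-\theta_\alpha|\le\frac4{F(\alpha)}\Big(|\hat U-\theta_\alpha F(\alpha)|+|\hat V-F(\alpha)|\Big).\tag{5.1}$$
Since $\hat V$ is the case $Y=1$ of $\hat U$, it suffices to study $\hat U$. We use the lemmas proved below.

Suppose first that $n\alpha\ge\log(eN)$, so that $n\alpha\ge\sqrt Q$. By Lemma 5.2, the conditional mean of $S_m(Y)$ given $\xi_m$ is within $Ck^{-1/3}F(\alpha)$ of $\theta_\alpha F(\alpha)$ in $L^1$. By the same lemma, the expected conditional variance is at most $CF(\alpha)/n\le CF(\alpha)^2/(n\alpha)$. The error is therefore at most $CQ^{-1/6}$.

Otherwise $\log(eN)\ge\sqrt Q$, and $K\nu\alpha\ge c\sqrt Q$. In particular $8\le k\le K$ and $T\le K$. Lemmas 5.2, 5.4 and 5.5 give
$$\frac{\mathbb E|\hat U-\theta_\alpha F(\alpha)|}{F(\alpha)}\le Ck^{-1/3}+C\,4^pe^{-K\nu\alpha/k}+C(8e)^K2^{k/2}T^{3A/2}N^{-1/2}.$$
We have $p\le Ck^{d+1}$ and $K\nu\alpha/k\ge c_0^{-d-2}k^{d+1}$. So the second term is at most $Ce^{-k}$ when $c_0$ is small. The third is at most $CN^{-1/4}$ by the choice of $K$. Since $k\ge cQ^{1/(2d+4)}$, the theorem follows. $\square$

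**Lemma 5.1.** *Let $P$ have a density, $x\in\mathbb R^d$, $k\ge0$ and $J=e(d+1)(k+1)^{d+1}$.*

*(a) For $\operatorname{Re}z>0$,*
$$|\Phi_x(z)|\le\big(|z|/\operatorname{Re}z\big)^J\,\Phi_x(\operatorname{Re}z).$$

*(b) Let $\lambda>0$. On the event $\{\varphi_k(x,\xi_\lambda)=1\}$ there is a random variable $\tau_x\ge D(x)$ such that some halfspace of mass at most $\tau_x$ contains $x$ and at most $k$ points of $\xi_\lambda$. For $0<\sigma<s<1$ and $t\ge0$, it satisfies*
$$\mathbb P\big(\varphi_k(x,\xi_\lambda)=1,\ \tau_x\ge t\big)\le(1-s)^{-k}\sigma^{-d}e^{-(s-\sigma)\lambda t}.$$
*For $t=D(x)$, the left side equals $\Phi_x(\lambda)$.*

*Proof.* Call a finite set $\xi$ *generic* if $x\notin\xi$, any $d+1$ or fewer points of $\xi\cup\{x\}$ are affinely independent, and no $d+2$ points of $\xi$ lie on a sphere. Almost surely $\xi_\lambda$ and all its subsets are generic.

*Step 1: bases.* A *basis* is a finite set $B$ of one of the following kinds. Each comes with an open set $V(B)$ disjoint from $B$.

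- *Outer bases.* The empty set is an outer basis, with $V(\emptyset)=\mathbb R^d$. An affinely independent set with $1\le|B|\le d$ is an outer basis if the orthogonal projection $\pi$ of $x$ on its affine hull differs from $x$ and lies in the relative interior of $\operatorname{conv}B$. Then $V(B)=\{y:\langle y-\pi,x-\pi\rangle>0\}$.
- *Inner bases.* These are the sets with $|B|=d+1$ and $x\in\operatorname{int}\operatorname{conv}B$. Then $V(B)$ is the open circumscribed ball.

Every generic $\xi$ contains exactly one basis $b(\xi)$ with $V(b(\xi))\cap\xi=\emptyset$, and this basis is outer if and only if $x\notin\operatorname{conv}\xi$. This is clear for $\xi=\emptyset$. If $\xi\ne\emptyset$ and $x\notin\operatorname{conv}\xi$, there is no inner basis. The emptiness of $V(B)\cap\xi$ then means that $\pi$ is the point of $\operatorname{conv}\xi$ nearest to $x$, and $B$ is the vertex set of the smallest face containing that point. If $x\in\operatorname{conv}\xi$, every outer $V(B)$ meets $\xi$, and $b(\xi)$ is the unique Delaunay simplex containing $x$.

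Let $\mathcal B(\xi)$ be the set of bases $B\subset\xi$ with $|V(B)\cap\xi|\le k$. By uniqueness,
$$\mathcal B(\xi)=\{b(\xi\setminus R):R\subset\xi,\ |R|\le k\}.\tag{5.2}$$
Hence $\varphi_k(x,\xi)=1$ if and only if $\mathcal B(\xi)$ contains an outer basis.

Following Clarkson and Shor [7], keep each point of $\xi$ independently with probability $1/(k+1)$. A given $B\in\mathcal B(\xi)$ equals $b(\text{kept points})$ with probability at least $e^{-1}(k+1)^{-d-1}$. These events are disjoint, so $|\mathcal B(\xi)|\le e(k+1)^{d+1}$. Define
$$\kappa(\xi)=\bigcup_{B\in\mathcal B(\xi)}B,\qquad W(\xi)=\bigcup_{B\in\mathcal B(\xi)}V(B).$$
Then $|\kappa(\xi)|\le J$.

*Step 2: a unique certificate.* We claim that for generic $\xi$ and $\chi\subset\xi$,
$$\kappa(\xi)=\chi\quad\Longleftrightarrow\quad\kappa(\chi)=\chi\ \text{ and }\ (\xi\setminus\chi)\cap W(\chi)=\emptyset,\tag{5.3}$$
and that $\mathcal B(\xi)=\mathcal B(\chi)$ in this case.

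Assume the right side, and let $|R|\le k$. The set $V(b(\chi\setminus R))$ is contained in $W(\chi)$, so it misses $\xi\setminus\chi$. Thus $b(\xi\setminus R)=b(\chi\setminus R)$. By (5.2), $\mathcal B(\xi)=\mathcal B(\chi)$, and so $\kappa(\xi)=\chi$.

Assume the left side. For $|R|\le k$ we have $b(\xi\setminus R)\subset\chi\setminus R$, so again $b(\xi\setminus R)=b(\chi\setminus R)$. Hence $\mathcal B(\chi)=\mathcal B(\xi)$ and $\kappa(\chi)=\chi$. It remains to show that $W(\xi)\cap\xi\subset\chi$. Let $B\in\mathcal B(\xi)$, $R=V(B)\cap\xi$ and $y\in R$. The basis $B'=b((\xi\setminus R)\cup\{y\})$ belongs to $\mathcal B(\xi)$. If $y\notin B'$, then $B'=b(\xi\setminus R)=B$, which contradicts $y\in V(B)$. So $y\in B'\subset\chi$.

*Step 3: proof of (a).* By Step 2, $\varphi_k(x,\xi)=\varphi_k(x,\kappa(\xi))$. Sum (5.3) over the subsets $\chi$ of $\xi_\lambda$ and apply the multivariate Mecke formula [13, Theorem 4.4]:
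$$\Phi_x(\lambda)=\sum_{0\le j\le J}\frac{\lambda^j}{j!}\int\mathbf 1\{\kappa(\chi)=\chi\}\,\varphi_k(x,\chi)\,e^{-\lambda P(W(\chi))}\,dP^{\otimes j}(\chi).$$
Both sides are entire, so the identity holds for complex $\lambda$. Taking moduli gives (a).

*Step 4: proof of (b).* Let $\tau_x$ be the largest value of $P(V(B))$ over the outer bases in $\mathcal B(\xi_\lambda)$. Each such $V(B)$ contains a halfspace containing $x$, which gives the first assertions.

Let $\mu_j$ be the image under $B\mapsto P(V(B))$ of $P^{\otimes j}/j!$ restricted to outer bases. By Step 1 and the Mecke formula, for every $v>0$,
$$\sum_{j=0}^dv^j\int e^{-v\tau}\,d\mu_j(\tau)=\mathbb P(x\notin\operatorname{conv}\xi_v)\le1 .$$
A Poisson variable of mean $\lambda\tau$ is at most $k$ with probability at most $(1-s)^{-k}e^{-s\lambda\tau}$. The expected number of outer $B\in\mathcal B(\xi_\lambda)$ with $P(V(B))\ge t$ is therefore at most
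$$(1-s)^{-k}\sum_{j=0}^d\lambda^j\int_{\tau\ge t}e^{-s\lambda\tau}d\mu_j\le(1-s)^{-k}\sigma^{-d}e^{-(s-\sigma)\lambda t}\sum_{j=0}^d(\sigma\lambda)^j\int e^{-\sigma\lambda\tau}d\mu_j .$$
This proves (b). $\square$

By (H)(i), for $v>0$,
$$\int e^{-vD}dP=\int_0^\infty e^{-y}F(y/v)\,dy\le CF(\alpha)\Big(1+\frac1{v\alpha}\Big)^A.\tag{5.4}$$
Lemma 5.1(b) with $s=1/2$ and $\sigma=1/4$ then gives
$$\int\Phi_x(v)\,dP(x)\le C\,2^kF(\alpha)\Big(1+\frac1{v\alpha}\Big)^A.\tag{5.5}$$

**Lemma 5.2.** *Under (H)(i), for $k\ge8$ and $m=k/\alpha$,*
$$\int\mathbb E\big|\varphi_k(x,\xi_m)-\mathbf 1_{\mathcal L(\alpha)}(x)\big|\,dP(x)\le Ck^{-1/3}F(\alpha).$$

*Proof.* Let $\varepsilon=k^{-1/3}$. The set $\{(1-\varepsilon)\alpha<D\le(1+\varepsilon)\alpha\}$ has mass at most $2A\varepsilon F(\alpha)$. If $D(x)\le(1-\varepsilon)\alpha$, Chernoff's bound for the number of points in a minimal halfspace gives $1-\Phi_x(m)\le e^{-k\varepsilon^2/2}$.

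If $D(x)=(1+w)\alpha$ with $w\ge\varepsilon$, apply Lemma 5.1(b) with $s=\varepsilon/4$ and $\sigma=s^2$. Since $-\log(1-s)\le s+s^2$,
$$\Phi_x(m)\le(4/\varepsilon)^{2d}e^{-k\varepsilon w/16}\le(4/\varepsilon)^{2d}e^{-k^{1/3}/32}e^{-w/32}.$$
Integrate this bound using (5.4). $\square$

**Lemma 5.3.** *Let $\zeta_1,\dots,\zeta_K\in(0,1)$ be distinct, and define $a_j$ by (3.4). For every entire function $G$,*
$$\Big|G(0)-\sum_ja_jG(\zeta_j)\Big|\le\Big(\prod_j\zeta_j\Big)\max_{|\zeta|=1}|G(\zeta)|.$$

*Proof.* The Blaschke product $h(\zeta)=\prod_j(\zeta_j-\zeta)/(1-\zeta_j\zeta)$ has modulus one on the unit circle. By the residue theorem,
$$\frac1{2\pi i}\oint_{|\zeta|=1}\frac{h(0)G(\zeta)}{\zeta h(\zeta)}\,d\zeta=G(0)-\sum_ja_jG(\zeta_j).\qquad\square$$

**Lemma 5.4.** *Assume (H)(i). With the parameters (3.3) and $k\ge8$,*
$$\Big|\Phi(m)-\sum_jc_j\Phi(\lambda_j)\Big|\le C\,4^pe^{-K\nu\alpha/k}F(\alpha),\qquad\sum_j|c_j|\le(8e)^K .$$

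*Proof.* On the circle $|z-m|=m$ one has $\operatorname{Re}z=|z|^2/(2m)$. For $z\ne0$ on this circle, $|z|/\operatorname{Re}z=2m/|z|\ge1$ and $1+1/(\alpha\operatorname{Re}z)\le2(2m/|z|)^2$. Lemma 5.1(a) and (5.5) give
$$|\Phi(z)|\le C\,2^kF(\alpha)\,(2m/|z|)^p .$$
Hence $G(\zeta)=(1-\zeta)^p\,\Phi(m(1-\zeta))$ is bounded by $C4^pF(\alpha)$ on the unit circle. Since $\lambda_j\le2/\alpha<m$, Lemma 5.3 applies. As $\prod_j\zeta_j\le e^{-K\nu/m}$, the first bound follows.

For the second, use $1-\zeta_i\zeta_j\le4\nu/m$ and $|\zeta_i-\zeta_j|=\nu|i-j|/(Km)$:
$$\sum_j|c_j|\le\sum_{j=1}^K\frac{(4K)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(8K)^{K-1}}{(K-1)!}\le(8e)^K.\qquad\square$$

**Lemma 5.5.** *Under (H), for $k\ge0$ and $\nu\le\lambda\le2\nu$,*
$$\operatorname{Var}S_\lambda(Y)\le C\,2^kT^{3A}F(\alpha)^2/N .$$

*Proof.* By (5.5), the expected conditional variance given $\xi_\lambda$ is at most $C2^kT^AF(\alpha)/n$. This is small enough, because $1/n\le T\alpha\le TF(\alpha)/N$ by (3.1).

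The conditional mean is $\Psi(\xi_\lambda)$, where $\Psi(\xi)=\int r(x)\varphi_k(x,\xi)\,dP(x)$. The Poincaré inequality for Poisson processes [13, Theorem 18.7] states that
$$\operatorname{Var}\Psi(\xi_\lambda)\le\lambda\,\mathbb E\int\big(\Psi(\xi_\lambda\cup\{y\})-\Psi(\xi_\lambda)\big)^2dP(y).$$
Adding $y$ can change $\varphi_k(x,\xi_\lambda)$ only if this value is $1$ and $y$ lies in the halfspace of Lemma 5.1(b). Expanding the square gives
$$\operatorname{Var}\Psi(\xi_\lambda)\le\lambda\iint\mathbb E\big[\varphi_k(x,\xi_\lambda)\varphi_k(x',\xi_\lambda)\,o_{\tau_x\vee\tau_{x'}}(x,x')\big]\,dP(x)\,dP(x').$$
Split the range of $\tau_x\vee\tau_{x'}$ at the points $t_l=2^l/\nu=2^lT\alpha$, $l\ge0$. By Lemma 5.1(b) with $s=1/2$ and $\sigma=1/4$, the right side is at most
$$C\,2^k\sum_{l\ge0}e^{-2^l/8}\,\nu\,\Omega(t_l).$$
Finally, (H) gives $\nu\,\Omega(t_l)\le A^2\,2^l(2^lT)^{3A}F(\alpha)^2/N$. $\square$

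### 5.2. Proof of Theorem 3.3

Sufficiency is Theorem 3.2. For necessity we use two standard facts, which also serve in Section 5.4.

*Poisson mixtures.* Let $\pi$ be a signed measure on $[0,\Lambda]$, of total variation $\|\pi\|$, that annihilates the polynomials of degree less than $J$. Expanding the exponential gives
$$\sum_{l\ge0}\Big|\int e^{-v}\frac{v^l}{l!}\,d\pi(v)\Big|\le\|\pi\|\sum_{j\ge J}\frac{(2\Lambda)^j}{j!}.\tag{5.6}$$

*Two priors.* Consider two priors on finite measures $\mu$ on $\mathbb R\times\mathbb R^d$, of mass at least $3n$, whose normalizations belong to a class $\mathcal P$. Assume the following.

- The two resulting mixtures of Poisson processes of intensity $\mu$ are at total variation distance at most $1/4$.
- For some $u$ and $\Delta>0$, the first prior gives probability at least $0.9$ to $\{\theta_\alpha\ge u+\Delta\}$, and the second gives probability at least $0.9$ to $\{\theta_\alpha\le u-\Delta\}$.

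Then, for large $n$,
$$\mathcal R_n(\alpha,\mathcal P)\ge\Delta/4.\tag{5.7}$$
Indeed, the process supplies $2n$ i.i.d. pairs with probability $1-o(1)$. If an estimator has maximal risk $R$, each error probability of the test $\mathbf 1\{\hat\theta>u\}$ is at most $0.1+o(1)+R/\Delta$. Their sum is at least $3/4$.

Suppose now that $n\alpha\log(eN)\le Q_0$ along a subsequence, with $Q_0\ge1$. Constants $c,C$ depend on $d$ only, and $I_0$ is a large constant depending on $d$ and $Q_0$.

*Step 1: the laws.* Choose a maximal $\eta$-separated set $e_1,\dots,e_I$ in the unit sphere, for the angular distance, with $I_0N\le I\le C_1I_0N$ and $C_1=C_1(d)$. Put
$$L=\log I,\qquad Q_1=Q_0\log(C_1I_0),\qquad n'=\frac{Q_1}{\alpha L}\ge n,\qquad a=4\alpha,\qquad b=\frac L{n'}=\frac{\alpha L^2}{Q_1}.$$
For large $I_0$ we have $b\ge4a$. Since $N\le\alpha^{-\beta}$, we also have $Ib\to0$.

Define thin cylinders, called needles, by
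$$\mathcal T_i=\{(1+\ell(1-s))e_i+v:\ 0\le s\le1,\ v\perp e_i,\ |v|\le\rho\}.$$
We choose $\ell$ small in terms of $\eta$, and then $\rho\le\ell$ so that $\varepsilon=4\rho/\ell$ satisfies $b\varepsilon=o(\alpha)$. Let $P_0$ be the probability measure with density proportional to $|y|^{-d-1}$ on $\{r_0\le|y|\le1/2\}$, where $r_0$ is so small that $P_0(|y|>1/8)\le\alpha$.

For $p_1,\dots,p_I\in[a,b]$, let
$$P=\frac1Z\Big(P_0+\sum_ip_i\,\mathrm{Unif}(\mathcal T_i)\Big),\qquad Z=1+\sum_ip_i=1+o(1).$$
Let $Y=s$ on the needles and $Y=0$ elsewhere. The needle masses $w_i=p_i/Z$ lie in $[3\alpha,b]$.

*Step 2: their depth.* Let $H=\{y:\langle u,y\rangle\ge h\}$, with $|u|=1$, have mass at most $t$, where $\alpha\le t\le c_1I\alpha$ and $c_1=c_1(d)$ is small. Then $H$ contains at most $t/\alpha$ whole needles. This forces $h\ge3/4$. So $P_0(H)=0$, and $\langle u,e_i\rangle\ge1/2$ for every needle met by $H$.

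If $H$ meets $\mathcal T_i$, it contains every $\mathcal T_j$ with $\angle(u,e_j)\le\angle(u,e_i)-\eta$, because $\ell$ and $\rho$ are small. Counting these $j$ shows that
$$\angle(u,e_i)\le C\eta\,(t/\alpha)^{1/(d-1)}\quad\text{whenever $H$ meets }\mathcal T_i.\tag{5.8}$$
In such a needle, $H$ is described by $s\le s_H(v)$, where the function $s_H$ has oscillation at most $\varepsilon$.

On the other hand, $\{y:\langle e_i,y\rangle\ge1\}$ meets no needle other than $\mathcal T_i$. Since $b\le c_1I\alpha$ for large $I_0$, we obtain
$$w_i(s-\varepsilon)\le D\le w_is\quad\text{on }\mathcal T_i .$$
Consequently $I\alpha\le F(\alpha)\le(1+o(1))I\alpha$ and, uniformly in the $p_i$,
$$\theta_\alpha=\frac1{2I}\sum_i\frac\alpha{w_i}+o(1)=\frac1{8I}\sum_i\frac a{p_i}+o(1).\tag{5.9}$$

*Step 3: Assumption (H).* Take $x,x'\in\mathcal T_i$ with the same $v$, with coordinates $s<s'$, and with depths in $[\alpha/2,2\alpha]$. Then $\varepsilon<s<s'<1-\varepsilon$. Translating a minimal halfspace of $x'$ by $x-x'$ shrinks it and removes mass $w_i(s'-s)$ from $\mathcal T_i$. Thus $D(x')-D(x)\ge w_i(s'-s)$. Integrating over $v$ and summing over $i$ gives
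$$F(t')-F(t)\le I(t'-t)\qquad(\alpha/2\le t<t'\le2\alpha),$$
which is the first part of (i).

For $t\ge\alpha$, each needle contributes at most $2t$ to $F(t)$. For $r_0\le|x|\le1/8$,
$$D(x)\ge cP_0(|y|\ge2|x|)\ge cP_0(|y|\ge|x|).$$
So $P_0$ contributes at most $Ct$, and it contributes nothing if $t\le c_1I\alpha$. If $t>c_1I\alpha\ge b$, each needle contributes at most $t$. In both cases $F(t)\le2It\le2(t/\alpha)F(\alpha)$, which completes (i).

Let $\alpha\le t\le c_1I\alpha$. By (5.8), for a given $x\in\mathcal L(t)$, the function $o_t(x,\cdot)$ vanishes $P$-almost everywhere outside $Ct/\alpha$ needles. Hence
$$\Omega(t)\le F(t)\cdot t\cdot C(t/\alpha)\cdot2t,\qquad N_P(t)\ge cI(\alpha/t)^2\ge N(\alpha/t)^2 .$$
For larger $t$, (ii) holds because $N(\alpha/t)^2\le1$. All our laws therefore belong to $\mathcal P_A(\alpha,N)$.

*Step 4: the priors.* Let $J=\lceil50L\rceil$. By a formula of Chebyshev [20, §2.11], the uniform distance on $[a,b]$ from $p\mapsto a/p$ to the polynomials of degree at most $J$ is
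$$\frac12\Big(1-\frac ab\Big)\Big(\frac{1-\sqrt{a/b}}{1+\sqrt{a/b}}\Big)^J .$$
Here $\sqrt{a/b}\le1/2$ and $J\sqrt{a/b}\le102\sqrt{Q_1}$. By the Hahn–Banach and Riesz theorems, there are probability measures $\pi_0,\pi_1$ on $[a,b]$ with equal moments up to order $J$ such that
$$\int\frac ap\,d\pi_0-\int\frac ap\,d\pi_1\ge\Delta_0:=\tfrac12\exp\big(-306\sqrt{Q_1}\big).$$
Draw the $p_i$ independently from $\pi_0$, or independently from $\pi_1$. Take for $\mu$ the law of $(Y,X)$ multiplied by $4n'Z$.

Only the needle counts carry information. They are independent Poisson mixtures, with parameters at most $4n'b=4L$. By (5.6), the total variation distance is at most
$$I\sum_{j>J}(8eL/j)^j\le I\,2^{-J}\le1/4 .$$
The average $I^{-1}\sum_ia/p_i$ deviates from its mean by more than $\Delta_0/4$ with probability at most $16/(I_0\Delta_0^2)$. This is below $0.1$ for large $I_0$, because $Q_1=Q_0\log(C_1I_0)$. By (5.9), the bound (5.7) applies with $\Delta=\Delta_0/64$, which does not depend on $n$. $\square$

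### 5.3. Proof of Corollary 3.5

Put $M=F_n(\alpha)/\alpha$. By Proposition 3.4, $M\to\infty$. Split each sample in two halves, and write $n$ for the size of a half. By assumption, $T=o(\log M)$.

On the first halves, compute $\hat M=S_\nu(1)/\alpha$ with $k=0$. As before, the truncation of $\Pi$ may be ignored. On $\mathcal L(\alpha)$ we have $\Phi_x(\nu)\ge e^{-\nu\alpha}\ge e^{-1}$. Together with (5.5), this gives $M/e\le\mathbb E\hat M\le CT^AM$. By Lemma 5.5 and Proposition 3.4, the standard deviation of $\hat M$ is $o(M)$. So $\sqrt M\le\hat M\le M^2$ with probability tending to one.

On this event, the law satisfies (H) with $\hat N=1\vee c_*\hat M^{c_*/2}$, and $\log(e\hat N)\ge c\log M$. Apply Theorem 3.2 with $\hat N$ to the second halves. The last assertion follows from the lower bound on $M$ in Proposition 3.4. $\square$

### 5.4. Proof of Theorem 3.7

Put $M=F_g(\alpha)/\alpha\to\infty$. We use the notation and results of Appendix A.

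**Sufficiency.** The assumption says that $T=M^{o(1)}$. Fix $k\ge8$, a small $\delta>0$ and an integer $K$, and put $t=\Gamma^2\alpha$.

Replace $\varphi_k$ by the following indicator $\varphi^*\le\varphi_k$. It equals $1$ when $D_g(x)\ge\delta\alpha$ and some halfspace $H\ni x$ with $P_g(H)\le\Gamma\alpha$ contains at most $k$ points. These halfspaces have $P(H)\le t$, and they include all those with $P(H)\le\alpha$. Define $S^*_\lambda$, $\Phi_x^*$ and $\Phi^*$ accordingly. The proof of Lemma 5.2, together with (A.7) for the discarded points, gives
$$|\Phi^*(m)-\theta_\alpha F(\alpha)|\le C(k^{-1/3}+\delta^c)F(\alpha).$$

The function $\varphi^*(x,\cdot)$ vanishes unless $\delta\alpha/\Gamma\le D(x)\le t$. It then depends only on the points in $\Sigma_t(x)$, a set of mass at most $C_\delta\alpha$ by (A.5). Conditioning on the number of these points gives $|\Phi_x^*(z)|\le e^{2C_\delta\alpha|z|}$.

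Apply Lemma 5.3 to $G(\zeta)=\Phi^*(m-2m\zeta)$, with $\lambda_j=\nu(1+j/K)$ and $\zeta_j=(m-\lambda_j)/(2m)\in(0,1/2)$. We obtain
$$\Big|\Phi^*(m)-\sum_ja_j\Phi^*(\lambda_j)\Big|\le C\,2^{-K}e^{6C_\delta k}F(\alpha),\qquad|a_j|\le(2KkT)^K=M^{o(1)}.$$
As in Lemma 5.5, and by Proposition 3.4,
$$\operatorname{Var}S^*_{\lambda_j}(Y)\le F(t)/n+2\nu\,\Omega(t)\le CF(\alpha)^2\big(T/M+M^{-c}\big).$$
By (5.1), the estimator (3.2) built from the $S^*_{\lambda_j}$ with weights $a_j$ shows that
$$\limsup_n\mathcal R_n\big(\alpha_n,\mathcal Q(g,\Gamma)\big)\le C\big(k^{-1/3}+\delta^c+2^{-K}e^{6C_\delta k}\big).$$
Let $K\to\infty$, then $k\to\infty$ and $\delta\to0$.

**Necessity.** Suppose that $n\alpha M^{\delta_1}$ is bounded along a subsequence, for some $\delta_1>0$. Fix an integer $J>1/\delta_1$. Choose $0<h\le1/(4J)$ with $1+2Jh\le\sqrt\Gamma$, and put $\gamma=h/10$. In this part $P,D,F$ refer to $g$, and constants may depend on $J$ and $h$.

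*Step 1: disjoint regions.* We construct disjoint sets $R_1,\dots,R_I$, with $I\asymp M$, and subsets $G_i\subset R_i$ such that:

1. $c\alpha\le P(G_i)\le P(R_i)\le C\alpha$;
2. $|D-\alpha|\le\gamma\alpha$ on $G_i$;
3. $P(H\setminus R_i)\le\gamma\alpha$ for every halfspace $H$ of mass at most $4\alpha$ that meets $G_i$.

By Prékopa's theorem, the maps $w\mapsto P(H+w)$ are log-concave. Hence so are $D$ and $v\mapsto P(D\ge e^v)$. Thus $v\mapsto-\log(1-F(e^v))$ is convex. By (A.7), $F(\delta'\alpha)\le F(\alpha)/2$ for a fixed $\delta'>0$. Comparing slopes on the two sides of $\log\alpha$ shows that the band
$$\mathcal E=\{\alpha\le D\le(1+\gamma/3)\alpha\}$$
has mass at least $cF(\alpha)$.

Let $x\in\mathcal E$. The function $\log D$ is concave and has bounded oscillation on $B_x$, by Lemma A.1. So for a small fixed $s\le1/8$ we have $|D-\alpha|\le\gamma\alpha$ on $x+s\mathcal M_x$.

Let $H$ be a halfspace of mass at most $4\alpha$ containing a point $y$ of this set, and put $w=x-y$. The halfspace $H-w$ contains $2y-x\in B_x$, so
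$$P(H+w)\le P(H)^2/P(H-w)\le C\alpha .$$
The larger of $H$ and $H+w$ contains both $x$ and $H$. Therefore $H\subset\Sigma_t(x)$ for $t=C\alpha$.

Put $V_x=\Sigma_t(x)\cap\{D>\delta t\}$. For a small fixed $\delta$, (A.6) gives $P(H\setminus V_x)\le\gamma\alpha/2$, and $V_x$ contains $x+s\mathcal M_x$. By (A.5), $P(V_x)\le C\alpha$.

Draw $x_1,\dots,x_{2I}$ independently from $P(\cdot\mid\mathcal E)$, where $I=\lfloor\epsilon M\rfloor$. By (A.8), $\mathbb E\,P(V_{x_1}\cap V_{x_2})\le C\alpha/M$. Hence, for some realization, at least $I$ indices $i$ satisfy
$$P\Big(V_{x_i}\cap\bigcup_{j\ne i}V_{x_j}\Big)\le C\epsilon\alpha .$$
For $I$ such indices, put $R_i=V_{x_i}\setminus\bigcup_{j\ne i}V_{x_j}$ and $G_i=R_i\cap(x_i+s\mathcal M_{x_i})$. Properties 1–3 hold for a small fixed $\epsilon$.

*Step 2: the priors.* Let $W_1,\dots,W_I$ be independent binomial variables with parameters $J$ and $1/2$. Multiply $g$ on $R_i$ by $1+h(2W_i-1)$, and call the resulting measure $P'$. Its mass is $1+O(F(\alpha))=1+o(1)$. For large $n$, its normalized density therefore lies between $g/\Gamma$ and $\Gamma g$.

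For $\sigma=\pm1$, let $Y=\sigma(-1)^{W_i}$ on $G_i$ and $Y=0$ elsewhere. The two signs define the two priors. The measure $\mu$ is $4nP'$, with these costs attached.

Let $y\in G_i$. If $W_i=0$, a halfspace that is minimal for $y$ under $P$ has $P'$-mass at most
$$(1-h)(1+\gamma)\alpha+2\gamma\alpha\le(1-h/2)\alpha .$$
If $W_i\ge1$, every halfspace containing $y$ has $P'$-mass at least $(1+h)(1-2\gamma)\alpha\ge(1+h/2)\alpha$. This follows from properties 2 and 3 when $P(H)\le4\alpha$, and from $P'\ge P/2$ otherwise.

So $G_i$ lies in the risk region of the normalized law if $W_i=0$, and is disjoint from it otherwise. That region has mass at most $CM\alpha$. With probability tending to one, at least $2^{-J-1}I$ of the $W_i$ vanish, and then $\sigma\theta_\alpha\ge c$.

It remains to compare the two mixtures. We may reveal, for each $i$, the sign $\sigma(-1)^{W_i}$ and the number of points in $R_i$. Given these, the law of the data does not depend on $\sigma$. Now $\mathbb E[(-1)^{W_i}q(W_i)]=0$ for every polynomial $q$ of degree less than $J$, and the Poisson parameters are at most $Cn\alpha\to0$. By (5.6), the total variation distance is at most
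$$CI(n\alpha)^J=O(M^{1-J\delta_1})\to0 .$$
We conclude by (5.7). $\square$

## Appendix A. Some properties of the depth of log-concave laws

Let $g/\Gamma\le f\le\Gamma g$, where $g$ is log-concave and, without loss of generality, upper semicontinuous. Constants depend on $d$ and $\Gamma$. The interior $U$ of $\{g>0\}$ has full mass, and $D=0$ outside $U$. We use standard facts of convex geometry, for which see [5].

For $x\in U$, define the following analogue of the Macbeath regions used in [4]:
$$\mathcal M_x=\{z:g(x+z)\wedge g(x-z)\ge g(x)/e\},\qquad u(x)=g(x)|\mathcal M_x|,\qquad B_x=x+\tfrac14\mathcal M_x .$$
The set $\mathcal M_x$ is a symmetric convex body. Let $\|\cdot\|_x$ be its norm. Concavity of $\log g$ along lines through $x$ gives
$$g(x+z)\le g(x)e^{\|z\|_x}\ \text{ for all }z,\qquad g(x+z)\ge g(x)e^{-\|z\|_x}\ \text{ for }\|z\|_x\le1.\tag{A.1}$$
By John's theorem, there are affine coordinates in which $x=0$ and $\mathcal M_x$ lies between the balls of radii $1$ and $\sqrt d$. We call them *normal coordinates* at $x$.

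**Lemma A.1.** *On $U$, $D\asymp u$. For $y\in B_x$,*
$$\tfrac14\mathcal M_x\subset\mathcal M_y\subset2\mathcal M_x\qquad\text{and}\qquad u(y)\asymp u(x).\tag{A.2}$$
*For every Borel set $E$,*
$$P(E)\asymp\int\frac{P(E\cap B_x)}{u(x)}\,dP(x).\tag{A.3}$$

*Proof.* A halfspace containing $x$ contains half of $x+\mathcal M_x$, so $D\ge cu$.

For the converse, let $\mathcal K=\{z:g(x+z)\ge g(x)/e\}$, and let $q$ be the centroid of its polar body $\mathcal K^\circ$. The Minkowski–Radon inclusion $-(\mathcal K^\circ-q)\subset d(\mathcal K^\circ-q)$ gives $-\mathcal K^\circ\subset d\mathcal K^\circ-(d+1)q$. Hence, if $z\in\mathcal K$ and $\langle q,z\rangle\ge0$, then $-z\in d\mathcal K$ and $\|z\|_x\le d$.

By log-concavity, $g(x+z)\le g(x)e^{-\|z\|_x/(2d)}$ whenever $\langle q,z\rangle\ge0$ and $\|z\|_x\ge2d$. Together with (A.1), this shows that $\{x+z:\langle q,z\rangle\ge0\}$ has mass at most $Cu(x)$. So $D\le Cu$.

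Let $y\in B_x$. If $\|z\|_x\le1/4$, then $g(y\pm z)\ge e^{-1/2}g(x)\ge e^{-3/4}g(y)$. If $z\in\mathcal M_y$, then
$$g(x\pm z/2)\ge\sqrt{g(y\pm z)\,g(2x-y)}\ge e^{-3/4}g(x).$$
This proves (A.2).

By (A.2), the set $\{x:y\in B_x\}$ lies between $y+\mathcal M_y/16$ and $y+\mathcal M_y$. Its mass is thus comparable to $u(y)$, and (A.3) follows from Fubini's theorem. $\square$

Let $\Sigma_t(x)$ be the union of the halfspaces of mass at most $t$ that contain $x$. It is empty if $D(x)>t$. Note that $y\in\Sigma_t(x)$ if and only if $x\in\Sigma_t(y)$.

**Lemma A.2.** *Let $0<t<1$ and $0<\delta\le1$. If $D(x)\ge\delta t$, then*
$$g(x+z)\le C\delta^{-2}g(x)e^{-c\delta\|z\|_x}\quad\text{for }x+z\in\Sigma_t(x),\tag{A.4}$$
$$P(\Sigma_t(x))\le C\delta^{-d-2}t.\tag{A.5}$$
*Every halfspace $H$ of mass at most $t$ satisfies*
$$P(H\cap\mathcal L(\delta t))\le C\delta^ct.\tag{A.6}$$
*Moreover,*
$$F(\delta t)\le C\delta^cF(t),\tag{A.7}$$
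*and the sets $V_x=\Sigma_t(x)\cap\{D>\delta t\}$ satisfy*
$$\iint_{\{D>\delta t\}^2}P(V_x\cap V_{x'})\,dP(x)\,dP(x')\le C\delta^{-2d-4}t^2F(t).\tag{A.8}$$

*Proof.* Work in normal coordinates at $x$. Let $H\ni x$ have mass at most $t$, and put $\psi=g\mathbf 1_H/g(x)$. This function is log-concave, with $\psi(0)=1$ and $\int\psi\le C/\delta$. It is at least $1/e$ on a ball $B'$ of radius $1/2$ inside the unit ball.

For any $z$, we have $\psi\ge\sqrt{\psi(z)/e}$ on $(z+B')/2$. So $\psi\le C\delta^{-2}$. The convex set $\{\psi\ge1/e\}$ contains $B'$ and has volume at most $C/\delta$. It therefore lies in the open ball of radius $R=C/\delta$, and $\psi(z)\le e^{-|z|/R}$ for $|z|\ge R$. This proves (A.4), and (A.5) follows by integration.

Next, fix $\delta_0\in(0,1]$. We claim that
$$P(\Sigma_t(x)\cap\mathcal L(\delta t))\le C_{\delta_0}\,\delta^{1/(d^2+d+1)}\,t\qquad\text{if }\delta_0t\le D(x)\le t.\tag{A.9}$$
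In normal coordinates, consider for $0<\rho<1$ the convex set
$$\mathcal K=\{z:|z|\le1/\rho,\ g(x+z)\ge\rho^{d+1}g(x)\}.$$
Its points at distance at least $\rho^d$ from its boundary have depth at least $c\rho^{d^2+d+1}u(x)$. Its other points occupy a volume at most $C\rho$. By (A.4), those of them in $\Sigma_t(x)$ have mass at most $C_{\delta_0}\rho\,u(x)$, and so does the part of $\Sigma_t(x)$ with $|z|>1/\rho$. The part of the ball $\{|z|\le1/\rho\}$ outside $\mathcal K$ has mass at most $C\rho\,u(x)$. Taking $\rho^{d^2+d+1}=C_{\delta_0}\delta$ proves (A.9) for small $\delta$. For the other values of $\delta$, it follows from (A.5).

For (A.6), we may enlarge $H$ so that $P(H)=t$. By the centerpoint theorem applied to the restriction of $P$ to $H$, some $x\in H$ has $D(x)\ge t/(d+1)$. Since $H\subset\Sigma_t(x)$, (A.9) gives (A.6).

By (A.6), there is a constant $\delta_0$ such that every halfspace of mass $t$ has at least half of its mass in $\{D>\delta_0t\}$. Every point of $\mathcal L(\delta t)$ lies in such a halfspace. By symmetry and (A.9),
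$$\frac t2F(\delta t)\le\int_{\{\delta_0t<D\le t\}}P(\Sigma_t(x)\cap\mathcal L(\delta t))\,dP(x)\le C\delta^ctF(t).$$
This is (A.7).

Finally, the left side of (A.8) equals $\int_{\{\delta t<D\le t\}}P(V_y)^2\,dP(y)$, and (A.5) applies. $\square$

*Proof of Proposition 3.4.* **Regularity of $F$.** Write a minimal halfspace of $y\in U$ as $y+\{\ell\ge0\}$, where $\ell$ is linear and $\max_{\mathcal M_y}\ell=1$. Let $0<s\le1$. By Brunn's theorem, $\mathcal M_y\cap\{0\le\ell<s\}$ has volume at least $s|\mathcal M_y|/2$. Since $u\asymp D$,
$$D\le(1-cs)D(y)\quad\text{on }y+\{\ell\ge s\}.\tag{A.10}$$
For $s=1/8$, this halfspace contains a fixed proportion of $B_y$. So (A.3), with $E=\mathcal L((1-c)t)$, gives $F((1-c)t)\ge cF(t)$ for all $t>0$. Iterating proves the growth bound in (H)(i).

Let $\alpha/2\le t<t'\le2\alpha$, $E=\{t<D\le t'\}$ and $\varepsilon=(t'-t)/\alpha$. We show that $P(E)\le C\varepsilon F(\alpha)$. By the growth bound, we may assume that $\varepsilon$ is small.

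The set $B_x$ meets $E$ only if $D(x)\le C\alpha$. By (A.10) and (A.2), each point of $E\cap B_x$ is within $\|\cdot\|_x$-distance $C\varepsilon$ of $\{D\le t\}$. It is therefore within that distance of the boundary of the convex set $B_x\cap\{D>t\}$. In normal coordinates this set has bounded surface area, so $P(E\cap B_x)\le C\varepsilon u(x)$. By (A.3),
$$P(E)\le C\varepsilon F(C\alpha)\le C\varepsilon F(\alpha).$$
This proves (H)(i).

**Number of extreme directions.** Let $t<1$. By (A.6),
$$o_t(x,x')\le C\delta^ct+P(V_x\cap V_{x'}).$$
Use this bound when both depths lie in $(\delta t,t]$. For the other pairs in $\mathcal L(t)^2$, use $o_t\le t$ and (A.7). With (A.8), we get
$$\frac1{N_P(t)}\le C\delta^c+C\delta^{-2d-4}\frac t{F(t)}.$$
The choice $\delta=(t/F(t))^{1/(2d+5)}$ gives $N_P(t)\ge c_*(F(t)/t)^{c_*}$. This also holds for $t\ge1$, because $N_P\ge1$. Since $F(t)/t\ge(\alpha/t)F(\alpha)/\alpha$ for $t\ge\alpha$, (H)(ii) follows.

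**Size of $F(\alpha)/\alpha$.** Since $F\asymp F_g$ and $F(\alpha)\ge\alpha$, we may assume that $f=g$ and that $\alpha$ is small. Then $D$ is continuous, and it is log-concave by Prékopa's theorem. Place the origin at a point of depth at least $1/(d+1)$, and let $\mathcal K=\{D\ge\alpha\}$. For $x\in\partial\mathcal K$, Lemma A.1 and the concavity of $\log D$ along rays give
$$B_x\subset\{D\ge c\alpha\}\subset(1+\eta)\mathcal K,\qquad\eta=C/\log(1/\alpha).$$

Take a linear form $\ell$ with $\max_{\mathcal K}\ell=1$, and put $\omega=1+\eta-\ell$. This affine function is nonnegative on $B_x$, so it lies between $\omega(x)/2$ and $3\omega(x)/2$ on $x+\mathcal M_x/8$.

Since $d\ge2$, the boundary $\partial\mathcal K$ is connected, and $\omega$ takes on it every value in $[\eta,1]$. Choose $x_j\in\partial\mathcal K$ with $\omega(x_j)=4^{-j}$, for each $j\ge0$ with $4^{-j}\ge\eta$. The sets $x_j+\mathcal M_{x_j}/8$ are disjoint, lie in $\mathcal L(C\alpha)$, and each has mass at least $c\alpha$. Hence
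$$F(\alpha)\ge cF(C\alpha)\ge c\,\alpha\log(1/\eta)\ge c\,\alpha\log\log(1/\alpha).\qquad\square$$
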